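# Averaging Inequalities without Reciprocity: Sharp Energy Bounds and the Exact Error Tolerance of Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for iterative averaging and for recurrent averaging inequalities (RAIs) usually assume uniform connectivity or reciprocal interactions. We consider discrete-time, undelayed networks of $n\ge3$ agents with arbitrary row-stochastic weights, and prove two exact criteria for the errors that all such networks tolerate.

First, entrywise relative errors of size $\delta_k$ in the weights preserve consensus on every network that establishes it if and only if $\sum_k\exp(-\lambda\delta_k^{-1/(n-2)})<\infty$ for some $\lambda>0$. For non-increasing errors this means $\delta_k=O((\ln k)^{2-n})$. Second, let $\omega$ be non-decreasing, and allow a disagreement of size $t$ to cause an error $t\omega(t)$. Local consensus then survives on every such network if and only if $\int_0^1\omega(t)\ln^{n-3}(1/t)\,dt/t<\infty$.

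Both criteria rest on energy estimates that do not depend on the time horizon. For $1<p\le2$ and opinions in $[0,1]$, the influence-weighted $p$th powers of the disagreements sum to at most $C^n(p-1)^{1-n}$ for an RAI, and to at most $C^n(p-1)^{2-n}$ for exact averaging. These bounds are optimal up to the value of the absolute constant $C$.

**Keywords:** consensus, averaging inequality, products of stochastic matrices, robustness, $s$-energy

## 1. Introduction

Iterative averaging underlies many models of opinion formation (French, 1956; DeGroot, 1974) and many distributed algorithms. In its time-varying form, $n$ agents update their opinions by
$$x(k+1)=W(k)x(k),\tag{1}$$
where the matrices $W(k)$ are row-stochastic. System (1) is well understood when the network is connected uniformly in time, or when influence is reciprocated (Moreau, 2005; Hendrickx and Tsitsiklis, 2013; Touri and Nedić, 2014). Outside these classes, consensus can depend on the numerical values of the weights and not only on the graphs.

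### 1.1. Averaging with errors

Proskurnikov, Calafiore and Cao (2020) showed that many averaging-based algorithms and models can be studied through the *recurrent averaging inequality*
$$x(k+1)\le W(k)x(k).\tag{2}$$
They interpret its convergence as robustness of (1) against errors of one sign. They also show that this robustness needs more than consensus in (1), and that the diameter of the opinions is no longer a Lyapunov function. Their time-varying convergence theorems all assume a form of reciprocity.

This raises two questions. What does (2) imply when nothing is assumed about the network? Which errors are tolerated by *every* network that establishes consensus?

A common additive drift can make any network diverge, so we consider errors that vanish at consensus. These are relative errors in the weights, and errors bounded by a function of the current disagreement.

### 1.2. Contribution and paper organization

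For each $n\ge3$ we find the exact worst-case tolerance to both kinds of error (Theorems 2 and 3). With three agents, for instance, relative errors $O(1/\ln k)$ can neither destroy nor create consensus. Every non-increasing error bound that is not $O(1/\ln k)$ can destroy it.

The main tool is Theorem 1, a sharp bound on the total weighted disagreement along any bounded solution of (2). Its proof encodes the opinions in a concave polygon, which averaging can only raise. We cut the polygon into pieces with fewer corners. The pieces no longer move monotonically, but their total downward motion stays bounded, just as for an RAI. The induction therefore closes for inequalities, and we need them even to treat equation (1).

Section 2 introduces notation and Section 3 reviews earlier work. Section 4 states the main results. Section 5 gives applications, Section 6 contains the remaining proofs, and Section 7 concludes.

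## 2. Preliminaries and notation

We write $\|\cdot\|$ for the maximum norm of a vector and for the induced matrix norm, $t_+=\max(t,0)$, and $\Phi(T,k)=W(T-1)\cdots W(k)$. The letters $c,C$ denote positive absolute constants. Constants $c_n,C_n$ depend only on $n$.

A solution may start at any time $k_0\ge0$. System (1) is *convergent* if all its solutions converge. It *establishes consensus* if, in addition, each limit has equal components. A *gossip step* replaces one opinion $x_i$ by $(x_i+x_j)/2$ and keeps the others.

For any sequence of vectors $x(k)$, let $I(k)=[\min_ix_i(k),\max_ix_i(k)]$, and let $d(k)$ be the length of this interval. Put
$$z(k)=W(k)x(k),\qquad \Delta(k)=z(k)-x(k+1).$$

An *absolute probability sequence* for $k_0\le k\le T$ consists of probability vectors with $\pi(k)^\top=\pi(k+1)^\top W(k)$ (Kolmogorov, 1936). If $\pi(T)$ is the coordinate vector $\mathbf e_i$, then $\pi_j(k)$ is the influence of $x_j(k)$ on $x_i(T)$ in (1). Define the *$p$-energy* of step $k$ and the weighted residuals by
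$$\mathcal E_p(k)=\sum_{i,j}\pi_i(k+1)w_{ij}(k)\,|x_j(k)-z_i(k)|^p,$$
$$r_k=\sum_i\pi_i(k+1)|\Delta_i(k)|,\qquad S=\sum_{k=k_0}^{T-1}r_k .$$
The mean $\mu_k=\pi(k)^\top x(k)$ satisfies
$$\mu_k-\mu_{k+1}=\pi(k+1)^\top\Delta(k).\tag{3}$$
Hence $S\le1$ for every solution of (2) with values in $[0,1]^n$. For solutions of (1), $S=0$.

For an integer $m\ge0$, let
$$\phi_m(u)=\frac{u}{\big(1+(\ln\frac1u)_+\big)^m},\qquad \phi_m(0)=0 .$$
This function is non-decreasing and $(m+1)$-Lipschitz on $[0,\infty)$.

For $m\ge1$, let $\mathcal D_m$ be the class of non-negative sequences $\delta=(\delta_k)$ such that, for some $\lambda>0$,
$$\sum_k e^{-\ell_k}<\infty,\qquad \ell_k=\lambda\delta_k^{-1/m}.\tag{4}$$
Terms with $\delta_k=0$ vanish. By dominated convergence, the sum is at most $1/e$ for all large $\lambda$. We call such $\lambda$ *admissible*.

**Lemma 1.** *A non-increasing sequence belongs to $\mathcal D_m$ if and only if $\delta_k=O((\ln k)^{-m})$. For any $\delta\in\mathcal D_m$, admissible $\lambda$, $u\ge0$ and $0\le j\le m$,*
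$$\delta_ku\le\lambda^m\big(2^m\ell_k^{\,j-m}\phi_j(u)+e^{-\ell_k}\big).\tag{5}$$

*Proof.* Monotone summable terms are $O(1/k)$, which gives one implication. For the other, choose $\lambda$ so that $\ell_k\ge2\ln k$ for large $k$.

For admissible $\lambda$ we have $\ell_k\ge1$ and $\delta_k=\lambda^m\ell_k^{-m}$. If $u<e^{-\ell_k}$, then (5) is clear. Otherwise $u\le(1+\ell_k)^j\phi_j(u)\le(2\ell_k)^j\phi_j(u)$. ∎

Two sequences of stochastic matrices are *$\delta$-close* if
$$\tilde w_{ij}(k)=e^{\xi_{ij}(k)}w_{ij}(k),\qquad|\xi_{ij}(k)|\le\delta_k\quad\forall i,j,k.$$
This relation is symmetric and concerns all entries, including the diagonal. For $\theta\in[0,1]$, let $W^\theta(k)$ be obtained by normalizing the rows of $(e^{\theta\xi_{ij}(k)}w_{ij}(k))$. Thus $W^0=W$ and $W^1=\tilde W$.

**Lemma 2.** *Let $x^\theta$ solve (1) with matrices $W^\theta(k)$ and a fixed initial vector $x(k_0)$. Then*
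$$|\partial_\theta x_i^\theta(T)|\le\sum_{k=k_0}^{T-1}\delta_k\,\mathcal E_1(k),\tag{6}$$
*where the energy is computed for $W^\theta$, $x^\theta$ and $\pi(T)=\mathbf e_i$.*

*Proof.* The derivative equals $\sum_k\pi(k+1)^\top(\partial_\theta W^\theta(k))x^\theta(k)$. For any vector $x$, direct differentiation gives
$$\big((\partial_\theta W^\theta)x\big)_l=\sum_jw^\theta_{lj}\,\xi_{lj}\,\big(x_j-(W^\theta x)_l\big).\tag{7}$$
The claim follows from $|\xi_{lj}(k)|\le\delta_k$. ∎

## 3. Known results on energy and robustness

### 3.1. Energy estimates

For arbitrary weights, the $\pi$-average of a convex function of the opinions is non-increasing along (1). The quadratic case gives $\sum_k\mathcal E_2(k)<\infty$ (Touri and Nedić, 2014).

Chazelle (2011, 2019) studied the *$s$-energy*, an unweighted sum of $s$th powers of disagreements. He obtained the bound $(3/(\rho s))^{n-1}$ for $0<s\le1$. It assumes cut-balanced graphs with self-loops and non-zero weights at least $\rho$.

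Without reciprocity, unweighted sums can diverge, since a follower may oscillate between two stubborn agents. This is why the weights $\pi_i$ appear in $\mathcal E_p$. When the diagonal entries are uniformly positive, $\pi$ can be chosen uniformly positive exactly when the network is approximately reciprocal (Parasnis et al., 2022).

Sonin's decomposition–separation theorem (see Sonin, 2008) exploits the bounded number of states for arbitrary weights, by means of moving barriers. The moving cuts in Section 6.1 are similar in spirit.

### 3.2. Perturbation of the weights

For one irreducible stochastic matrix, small relative errors cause small relative changes in the stationary distribution (O'Cinneide, 1993; see also Thiede et al., 2015). For arbitrary sequences, consensus is preserved by summable perturbations (Touri and Nedić, 2012). A comparison of path measures in the manner of Kakutani (1948) covers square-summable relative errors.

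The closest earlier work concerns the *coin problem* in complexity theory. Brody and Verbin (2010) showed that a machine with a bounded number of states, reading $T$ coin tosses, can detect only biases that are at least inverse polylogarithmic in $T$. Steinberger (2013), in a study of product distributions, found the sharp order $(\ln T)^{2-n}$ for $n$ states. Steinke et al. (2017) proved the corresponding bound on first-level Fourier coefficients.

On a finite horizon, the exponent $n-2$ is therefore due to these works. Our counterexamples adapt the iterated AND–OR amplification used in that literature (cf. Valiant, 1984).

Finite-horizon bounds do not give the criteria below. At the critical rate they allow a constant error on each time interval $[T,T^2]$, and these errors are not summable. Our upper bounds are independent of the horizon and are proved by a different method.

## 4. New results: energy and error tolerance

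### 4.1. The energy of averaging inequalities

**Theorem 1.** *Let $n\ge2$. For $k_0\le k\le T$, let $W(k)$ be any stochastic matrices, $\pi(k)$ any absolute probability sequence for them, and $x(k)\in[0,1]^n$ any vectors. Put $m=n-1$. If $I(k+1)\subseteq I(k)$ for all $k$, one may put $m=n-2$. Then*
$$\sum_{k=k_0}^{T-1}\mathcal E_p(k)\le\frac{C^n(1+S)}{(p-1)^m}\qquad(1<p\le2),\tag{8}$$
$$\sum_{k=k_0}^{T-1}\phi_m\big(\mathcal E_1(k)\big)\le C_n(1+S).\tag{9}$$
*In particular, for solutions in $[0,1]^n$ these bounds hold with $m=n-1$, $S\le1$ for the RAI (2), and with $m=n-2$, $S=0$ for equation (1).*

Read backwards in time, (8) says that a $[0,1]$-valued martingale $M_k$ taking at most $n$ values at each time satisfies
$$\sum_k\mathbb E|M_{k+1}-M_k|^p\le C^n(p-1)^{2-n}.$$

**Proposition 1.** *Consider either equation (1) with $m=n-2\ge1$, or the RAI (2) with $m=n-1\ge1$. For each $p\in(1,2]$ there are weights, a solution in $[0,1]^n$ and a sequence $\pi$ such that $\sum_k\mathcal E_p(k)\ge c^n(p-1)^{-m}$. Moreover, $\phi_m$ in (9) cannot be replaced by any $\phi\ge0$ with $\phi(u)/\phi_m(u)\to\infty$ as $u\to0$.*

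### 4.2. Relative errors in the weights

**Theorem 2.** *Let $n\ge3$ and $\delta_k\ge0$. The following statements are equivalent.*

1. *$\delta\in\mathcal D_{n-2}$.*
2. *Whenever a sequence of $n\times n$ stochastic matrices establishes consensus, so does every $\delta$-close sequence.*
3. *Whenever a sequence of $n\times n$ stochastic matrices is convergent, so is every $\delta$-close sequence.*

*If they hold and $\lambda$ is admissible, then any two $\delta$-close sequences satisfy*
$$\sup_{T\ge k_0\ge0}\|\tilde\Phi(T,k_0)-\Phi(T,k_0)\|\le C_n\lambda^{n-2},\tag{10}$$
*and every solution $x$ of (1) satisfies*
$$\sup_{T\ge k_0}\|\tilde\Phi(T,k_0)x(k_0)-x(T)\|\xrightarrow[k_0\to\infty]{}0.\tag{11}$$

*If they fail, there is a sequence of gossip steps and identity matrices that establishes consensus, while some $\delta$-close sequence is not convergent. One agent never updates in either sequence.*

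By (11), two convergent $\delta$-close systems with $\delta\in\mathcal D_{n-2}$ have the same limit vectors, because the limit vectors of each form a closed linear subspace.

The nominal weights in the counterexamples lie in $\{0,\frac12,1\}$, and the diagonal is positive. The usual assumptions of self-influence and uniformly positive weights therefore do not improve the tolerance.

### 4.3. Two-sided averaging inequalities

Let $\omega:[0,\infty)\to[0,\infty)$ be non-decreasing, and put $\psi(t)=t\omega(t)$. We now allow errors of either sign, which need not decay with time:
$$|x_i(k+1)-z_i(k)|\le\sum_jw_{ij}(k)\,\psi\big(|x_j(k)-z_i(k)|\big)\quad\forall i.\tag{12}$$
We say that (12) establishes *local consensus* if there is $d_*>0$ such that every solution with $d(k_0)\le d_*$, for any starting time $k_0$, converges to a vector with equal components.

**Theorem 3.** *Let $n\ge3$. Inequality (12) establishes local consensus for every sequence $W(k)$ for which (1) establishes consensus if and only if*
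$$\int_0^1\frac{\omega(t)}{t}\,\ln^{n-3}\frac1t\;dt<\infty.\tag{13}$$
*In this case $d_*$ can be chosen to depend only on $n$ and $\omega$.*

## 5. Applications

### 5.1. Weights of finite precision

Round each positive entry of $W(k)$ to $b_k\ge2$ significant binary digits, and normalize the rows. The result is $\delta$-close to $W$ with $\delta_k=O(2^{-b_k})$. Lemma 1 and Theorem 2 give the following.

**Corollary 1.** *Let $n\ge3$ and $b_k\ge(n-2)\log_2\ln k-O(1)$ as $k\to\infty$. Then the rounded system establishes consensus if and only if (1) does. The same holds for convergence.*

### 5.2. Nonlinear couplings

Consider the system
$$x_i(k+1)=x_i(k)+\sum_jw_{ij}(k)\,f_{ij}\big(k,x_j(k)-x_i(k)\big),\tag{14}$$
where $|f_{ij}(k,u)-u|\le\psi(|u|)$.

**Corollary 2.** *Let $n\ge3$ and $w_{ii}(k)\ge\eta>0$, and let $\omega$ satisfy (13). If the linearization (1) establishes consensus, then (14) establishes local consensus.*

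*Proof.* We have $\psi(|x_j-x_i|)\le\psi(2|x_j-z_i|)+\psi(2|x_i-z_i|)$. Hence solutions of (14) satisfy (12) with $\omega(t)$ replaced by $2(1+\eta^{-1})\omega(2t)$. This function also satisfies (13). ∎

No rate of convergence is required of the linearization.

### 5.3. Signed and substochastic systems

Consider $y(k+1)=A(k)y(k)\in\mathbb R^n$, where the entries of $A(k)$ have arbitrary signs and
$$a_{i0}(k):=1-\sum_{j=1}^n|a_{ij}(k)|\ge0 .$$
This class contains the discrete-time version of the model of Altafini (2013). It also contains the homogeneous part of the model of Friedkin and Johnsen (1990).

Call such a system *stable* if all its solutions tend to zero. Call two systems *$\delta$-close* if $\tilde a_{ij}(k)=e^{\xi_{ij}(k)}a_{ij}(k)$ with $|\xi_{ij}(k)|\le\delta_k$, for all $i$ and for $j=0,\dots,n$.

**Theorem 4.** *Let $n\ge2$. Stability passes from every system of this class to every $\delta$-close one if and only if $\delta\in\mathcal D_{n-1}$.*

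*Proof.* Interpolate the probability vectors $(|a_{ij}|)_{j=0}^n$ as in Section 2, keeping the signs. Fix $\theta$, omit it from the notation, and let $\|y(k_0)\|\le1$. The moduli $x_i=|y_i|$ solve the RAI (2) with $W=(|a_{ij}|)+\operatorname{diag}(a_{i0})$.

Fix $i$ and $k$. Put
$$v_0=0,\quad v_j=\operatorname{sgn}(a_{ij})\,y_j(k),\qquad \bar v_0=x_i(k),\quad\bar v_j=x_j(k).$$
Then $y_i(k+1)=\sum_{j=0}^n|a_{ij}|v_j$. After changing the sign of all $v_j$ if necessary, this sum equals $x_i(k+1)$. We have $\bar v_j\ge v_j$ and $\sum_{j=0}^n|a_{ij}|(\bar v_j-v_j)=\Delta_i(k)$. Therefore
$$\sum_{j=0}^n|a_{ij}|\,|v_j-x_i(k+1)|\le\sum_{j=1}^nw_{ij}|x_j(k)-z_i(k)|+2\Delta_i(k).$$

Products of the matrices $A(k)$ are dominated entrywise, in modulus, by the products of the $W(k)$. Using (7) as in Lemma 2, we obtain
$$|\partial_\theta y_i(T)|\le\sum_{k=k_0}^{T-1}\delta_k\big(\mathcal E_1(k)+2r_k\big).\tag{15}$$

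If $\delta\in\mathcal D_{n-1}$, then (5) and (9) bound the right-hand side by a constant $K$ independent of $\theta$, $k_0$ and $T$. Suppose that system $\theta$ is stable and $|\theta'-\theta|\le1/(2K)$. From each starting time, the transition matrix of system $\theta'$ eventually has norm at most $3/4$. So system $\theta'$ is stable as well. Finitely many such steps lead from $\theta=0$ to $\theta=1$.

If $\delta\notin\mathcal D_{n-1}$, take the counterexample of Theorem 2 with $n+1$ agents. Shift the opinions so that the agent who never updates is at zero, and delete this agent. The nominal system is stable and the perturbed one is not. ∎

## 6. Proofs of the technical results

### 6.1. Preliminary results on concave polygons

A *profile* is a concave piecewise linear function $g$ on $[0,1]$ with $g(0)=g(1)=0$, whose slope decreases in total by at most $1$. It is $1$-Lipschitz and satisfies $0\le g\le1/4$. Let $\mathcal P_m$ be the set of profiles with at most $m$ corners in $(0,1)$. Thus $\mathcal P_0=\{0\}$.

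A *loop* is a sequence of profiles $G=(g_k)_{k\in\mathbb Z}$, only finitely many of which are non-zero. Its increments, its rises and its total *fall* are
$$h_k=g_{k+1}-g_k,\qquad u_k=\max h_k,\qquad F=F(G)=\sum_k\max(-h_k).$$
Our goal is to bound the rises in terms of $F$. A finitely supported real sequence has equal total increase and total decrease. In particular,
$$\sum_k|h_k(t)|\le2F\quad\text{for each fixed }t.\tag{16}$$

A *window* is a closed subinterval of $[0,1]$, possibly a point. We identify it with the non-decreasing affine map $\gamma$ of $[0,1]$ onto it. The *chord* of a function on $[0,1]$ is the affine function with the same endpoint values.

Given windows $\gamma_k$, let $\hat g_k$ be $g_k\circ\gamma_k$ minus its chord. These profiles form a loop $\hat G$, called the *restriction* of $G$. We denote its increments by $\hat h_k$ and its rises by $\hat u_k$. The corners of $\hat g_k$ correspond to the corners of $g_k$ in the interior of the window.

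**Lemma 3.** *Suppose that $|g_{k+1}\circ\gamma_{k+1}-g_{k+1}\circ\gamma_k|\le e_k$, and let $E=\sum_ke_k$. Then there are numbers $\rho_k\ge0$ such that*
$$h_k\circ\gamma_k\le\hat h_k+\rho_k,\qquad\sum_k\rho_k\le3(F+E),\qquad F(\hat G)\le3(F+E).$$

*Proof.* Put $f_k=g_k\circ\gamma_k$. Then
$$|f_{k+1}-f_k-h_k\circ\gamma_k|\le e_k.\tag{17}$$
Each of the sequences $f_k(0)$ and $f_k(1)$ therefore has total decrease, and hence total increase, at most $F+E$.

Let $b_k$ be the sum of the positive parts of their $k$th increments. The chord of $f_{k+1}-f_k$ is at most $b_k$. So the first inequality holds with $\rho_k=e_k+b_k$, and $\sum_k\rho_k\le2F+3E$. The first inequality also gives $F(\hat G)\le F+\sum_k\rho_k$. ∎

The next lemma removes one corner at the price of an absolute constant.

**Lemma 4.** *Let $G$ be a loop in $\mathcal P_m$, $m\ge1$, and let $0<\beta-\alpha\le\min(\alpha,1-\beta)$. There are points $H_k\in[\alpha,\beta]$ such that the restrictions of $G$ to the windows $[\alpha,H_k]$ and to the windows $[H_k,\beta]$ both lie in $\mathcal P_{m-1}$. Both satisfy Lemma 3 with $E\le8F$.*

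*Proof.* Put $a_k=g_k(\alpha)/\alpha$ and $b_k=g_k(\beta)/(1-\beta)$. If $g_k=0$, let $H_k=\alpha$. Otherwise let $H_k=b_k/(a_k+b_k)$, the point where the lines $a_kt$ and $b_k(1-t)$ meet. By concavity, $g_k(t)/t$ is non-increasing and $g_k(t)/(1-t)$ is non-decreasing. This gives $\alpha\le H_k\le\beta$.

Suppose that $g_k\ne0$ has all its corners in $(\alpha,H_k)$. Then it is linear on $[H_k,1]$, so $g_k(H_k)=b_k(1-H_k)=a_kH_k$. Thus $g_k$ agrees with $a_kt$ at the three points $0<\alpha<H_k$. By concavity it is linear on $[0,H_k]$, a contradiction. The interval $(H_k,\beta)$ is treated symmetrically. Hence both restrictions lie in $\mathcal P_{m-1}$.

On $[\alpha,\beta]$ the slopes of $g_{k+1}$ lie in $[-b_{k+1},a_{k+1}]$. We may therefore take $e_k=(a_{k+1}+b_{k+1})|H_{k+1}-H_k|$. Since $a_kH_k=b_k(1-H_k)$ for all $k$,
$$e_k=\big|(1-H_k)(b_{k+1}-b_k)-H_k(a_{k+1}-a_k)\big|\le2|h_k(\beta)|+2|h_k(\alpha)|.$$
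Here we used $H_k\le2\alpha$ and $1-H_k\le2(1-\beta)$. Now apply (16). ∎

Lemma 4 applies to the *dyadic intervals* $[2^{-j-1},2^{-j}]$, $j\ge1$, and to their mirror images about $1/2$. Together these cover $(0,1)$. For each resulting restriction, $F(\hat G)$ and $\sum_k\rho_k$ are at most $27F$.

Below, $\|\cdot\|_q$ is the norm of $L^q[0,1]$.

**Lemma 5.** *For every loop in $\mathcal P_m$ and every $s\in(0,1]$,*
$$\sum_k\|(h_k)_+\|_{1/s}\le(163/s)^mF.$$

*Proof.* Let $A_m$ be the best constant in place of $(163/s)^m$. Then $A_0=0$.

Split each dyadic interval $K$ by Lemma 4. On either of its two windows, the $L^{1/s}$ norm of $(h_k)_+$ is at most $|K|^s\big(\|(\hat h_k)_+\|_{1/s}+\rho_k\big)$. Also $\sum_K|K|^s\le2/(2^s-1)\le3/s$. The triangle inequality gives
$$A_m\le2\cdot\frac3s\cdot27\,(A_{m-1}+1).$$
Hence $A_m+1\le(163/s)^m$. ∎

**Lemma 6.** *There are constants $B_m$ such that every loop in $\mathcal P_m$ satisfies*
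$$\sum_k\phi_m(u_k)\le B_mF.\tag{18}$$
*Suppose also that $m\ge1$ and $g_k=0$ for $k>T$. Let $R=\sum_{k<T}\max(-h_k)$ be the fall without the final step. Then for each $\beta\in(0,1]$ the indices can be divided into sets $X$ and $Y$ such that*
$$\sum_{k\in X}\phi_m(u_k)\le B_m(R+\beta),\qquad\sum_{k\in Y}\phi_{m-1}(u_k)\le B_m\Big(1+\ln\frac1\beta\Big)F.\tag{19}$$

*Proof.* We use induction on $m$. The case $m=0$ is trivial.

**Step 1.** Let $a_k=\max g_k$. Since $a_k-a_{k+1}\le\max(-h_k)$, this sequence has total variation at most $2F$.

Divide the indices with $a_k>0$ into *epochs*. An epoch $e$ begins at the first unused such index, where the height is $c_e$, and continues as long as $c_e/2<a_k<2c_e$. Between its first index and the index following it, the height changes by at least $c_e/2$. Hence $\sum_ec_e\le4F$.

Let $G^e$ equal $G$ on $e$ and zero elsewhere. Its fall $F_e$ is at most $2c_e$ plus the fall of $G$ inside $e$. Therefore
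$$\sum_eF_e\le9F,\qquad\sum_{e:\,c_e\le\beta}F_e\le9R+16\beta.\tag{20}$$
For the second bound, repeat the argument with the sequence $\min(a_k,2\beta)$, whose total decrease is at most $R+2\beta$.

Assign step $k$ to the epoch containing $k+1$. Then $u_k<2c_e$, and $u_k$ does not exceed the corresponding rise of $G^e$. Unassigned steps have $u_k=0$.

**Step 2.** Fix $e$, and let $N$ be the least integer with $2^{-N}\le c_e/2$. A non-zero profile of $G^e$ cannot have all its corners in $(0,2^{-N})$, since its height would then be at most $c_e/2$. So the restriction of $G^e$ to the constant window $[0,2^{-N}]$ lies in $\mathcal P_{m-1}$. It satisfies Lemma 3 with $E=0$. The same holds for $[1-2^{-N},1]$.

Split the remaining $2(N-1)$ dyadic intervals by Lemma 4. We obtain $4N-2$ loops in $\mathcal P_{m-1}$ whose windows cover $[0,1]$ at every time. For each step assigned to $e$, one of them satisfies $u_k\le\hat u_k+\rho_k$. By induction and the Lipschitz property of $\phi_{m-1}$,
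$$\sum_{k+1\in e}\phi_{m-1}(u_k)\le27(4N-2)(B_{m-1}+m)F_e\le B'\Big(1+\ln\frac1{2c_e}\Big)F_e,\tag{21}$$
where $B'$ depends only on $m$.

Since $u_k<2c_e$, it follows that $\sum_{k+1\in e}\phi_m(u_k)\le B'F_e$. With (20), this proves (18). For (19), let $X$ consist of the steps assigned to epochs with $c_e\le\beta$, and use (21) on the other epochs. ∎

### 6.2. Proof of Theorem 1

**Step 1.** We encode the opinions by their potential function, a standard device for martingales (Chacon, 1977). For $k_0\le k\le T$ put
$$g_k(t)=\sum_j\pi_j(k)\big(\min(x_j(k),t)-t\,x_j(k)\big),$$
and put $g_k=0$ otherwise. This is a loop, and the corners of $g_k$ are among the $x_j(k)$.

For $k_0\le k<T$ let
$$J_k(t)=\sum_i\pi_i(k+1)\Big[\min(z_i(k),t)-\sum_jw_{ij}(k)\min(x_j(k),t)\Big].$$
Each bracket is non-negative by Jensen's inequality, and vanishes outside the interior of $I(k)$. The map $x\mapsto\min(x,t)-tx$ is $1$-Lipschitz, so $|h_k-J_k|\le r_k$. Consequently $F\le S+1/4$.

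The $i$th bracket equals $\sum_lw_{il}(x_l-t)_+$ for $t\ge z_i$, and $\sum_lw_{il}(t-x_l)_+$ for $t\le z_i$. For $t$ between $z_i$ and $x_j$, it is thus at least $w_{ij}|x_j-t|$. Let $s=p-1$. Integrating, and using $(1+1/s)^s\le2$, we obtain
$$\mathcal E_p(k)\le2n^2\|J_k\|_{1/s},\qquad\mathcal E_1(k)\le n^2\max J_k.\tag{22}$$

**Step 2.** In the general case, use the two sequences of windows $[0,\mu_k]$ and $[\mu_k,1]$. Since $\mu_k\in I(k)$, both restrictions lie in $\mathcal P_{n-1}$. By (3), we may take $e_k=r_k$.

If the intervals $I(k)$ are nested, use instead the single sequence of windows $I(k)$. The restriction lies in $\mathcal P_{n-2}$, and we may take $e_k=d(k)-d(k+1)$.

In both cases we keep the windows constant before $k_0$ and after $T$. The windows at time $k$ cover the support of $J_k$, and Lemma 3 gives
$$J_k\circ\gamma_k\le\hat h_k+\rho_k+r_k,\qquad F(\hat G)\le6(1+S),\qquad\sum_k\rho_k\le6(1+S).\tag{23}$$
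Now (22), (23) and Lemma 5 give (8). Likewise (22), (23) and (18) give (9), because $\phi_m$ is Lipschitz and $\phi_m(n^2u)\le C_n\phi_m(u)$. ∎

**Remark 1.** For a solution of (1) and $k_0\le k<T$, the increment $h_k=J_k$ is non-negative and vanishes at both ends of $I(k)$. By (17), the restriction to the windows $I(k)$ then has $\hat h_k\ge-2e_k$. Its fall without the final step is therefore $R\le2(d(k_0)-d(T))$.

### 6.3. An amplifier of errors

All the lower bounds use one construction. Number the agents $0,1,\dots,m+1$, where $m\ge1$. Given numbers $L_j\ge2$ and $\sigma_j\in[0,1]$ for $j=1,\dots,\nu$, put
$$\Lambda_j=L_1+\dots+L_j,\qquad\Lambda=\Lambda_\nu,\qquad D=\sum_{j=1}^\nu\min\Big\{\frac{\sigma_j}3\Big(\frac{L_j}2\Big)^m,\frac12\Big\}.$$

**Lemma 7.** *Suppose that $D\ge3$. There is a block of at most $e^{8m\Lambda}$ gossip steps, none of which updates agent $0$, and a perturbed version of this block, with the following properties.*

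1. *Each perturbed step has a stage $j\in\{1,\dots,\nu\}$ and uses weights $(1\pm\tau)/2$ with $|\tau|\le\sigma_j/2$. In particular, it is $\sigma_j$-close to the nominal step.*
2. *The nominal block reduces the diameter of every vector at least by half.*
3. *Start the perturbed block in $[0,1]^{m+2}$ with $x_0=0$ and $x_1=a\ge1/2$. Then $x_2\le1/4$ at some moment, and at the end $x_i\ge a-3e^{-D}$ for all $i\ge1$. At each perturbed step of stage $j$, the two averaged opinions differ by at least $e^{-3m\Lambda_j}$.*

*Proof.* We first allow *copies* $x_i\leftarrow x_j$, and remove them in Step 4.

**Step 1: one stage.** Fix $L\ge2$. We construct procedures $P_i$ that multiply $x_i-x_{i-1}$ by $1-q_i$ and do not change $x_0,\dots,x_{i-1}$. Let $P_{m+1}$ be the gossip step of agent $m+1$ towards agent $m$, so that $q_{m+1}=1/2$.

For $i=m,\dots,1$, put $\kappa_{i+1}=-\ln(1-q_{i+1})$. Let $Q_i$ consist of $N_i=\lceil L/\kappa_{i+1}\rceil$ repetitions of $P_{i+1}$. It multiplies $x_{i+1}-x_i$ by
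$$q_i=e^{-N_i\kappa_{i+1}}\in[e^{-L-1},e^{-L}].$$
For $i\ge2$, let $P_i$ consist of the copy $x_{i+1}\leftarrow x_{i-1}$, then $Q_i$, then the copy $x_i\leftarrow x_{i+1}$. This has the required effect.

A *stage* is the procedure $Q_1$. Since $N_i+2\le(L+1)e^{L+1}+2\le e^{3L}$, it has at most $e^{3mL}-2$ steps.

**Step 2: its sensitivity.** Replace $q_{m+1}$ by $(1+\tau)/2$, keeping all the $N_i$. Denote the new quantities by tildes, and let $D_i=|\ln(\tilde q_i/q_i)|$. The function $-\ln(1-q)/q$ is increasing, so $|\ln(\tilde\kappa_i/\kappa_i)|\ge D_i$. Hence
$$D_i=N_i|\tilde\kappa_{i+1}-\kappa_{i+1}|\ge L(1-e^{-D_{i+1}})\ge\frac L2\min(D_{i+1},1).\tag{24}$$

If $|\tau|=\sigma/2\le1/2$, then $D_{m+1}\ge\sigma/3$, and so $D_1\ge\min\{\frac\sigma3(L/2)^m,1\}$. The number $\tilde q_1$ is a continuous, strictly monotone function of $\tau$. We can therefore choose $|\tau|\le\sigma/2$ so that
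$$\ln(q_1/\tilde q_1)=\min\Big\{\frac\sigma3\Big(\frac L2\Big)^m,\frac12\Big\}.$$
For this choice, (24) forces $D_i\le1/2$ for all $i$. Hence $\tilde q_i\ge e^{-2L}$.

**Step 3: the block.** A *round* consists of the copy $x_2\leftarrow x_0$, the stages with parameters $(L_1,\sigma_1),\dots,(L_\nu,\sigma_\nu)$ in this order, and the copy $x_1\leftarrow x_2$. It multiplies $x_1-x_0$ by $1-q$, where $q\in[e^{-\Lambda-\nu},e^{-\Lambda}]$ is the product of the numbers $q_1$ of the stages. In the perturbed round, $q$ is replaced by $e^{-D}q$.

Perform $\lceil1/q\rceil$ rounds, and then let agents $2,\dots,m+1$ copy agent $1$. A round has at most $e^{3m\Lambda}$ steps, and $\lceil1/q\rceil+1\le e^{3\Lambda}$. So there are at most $e^{6m\Lambda}$ steps in all.

The nominal block multiplies $x_1-x_0$ by a positive factor of at most $1/e$. The perturbed block multiplies it by at least $1-2e^{-D}$.

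In the situation of property 3, we thus have $x_1\ge0.45$ throughout, and $x_2=0$ after the first copy. At the start of each call of $P_2$ in stage $j$, we have $|x_2-x_1|\ge e^{-2\Lambda_j}x_1$. Each of the $m-1$ deeper levels multiplies the relevant gap by at least $e^{-2L_j}$. So the gap at a perturbed step of stage $j$ is at least $0.45\,e^{-2m\Lambda_j}$.

**Step 4: removing the copies.** Replace each copy by $\lceil15m\Lambda\rceil$ gossip steps. The length becomes at most $e^{8m\Lambda}$.

For initial vectors in $[0,1]^{m+2}$, each replacement causes an error of at most $e^{-10m\Lambda}$. Stochastic matrices do not increase errors, so the total error never exceeds $e^{-4m\Lambda}$. Since $m\Lambda\ge2$ and $D\le\Lambda$, properties 2 and 3 follow from Step 3. ∎

### 6.4. Proof of Proposition 1

Apply Lemma 7 with $\nu=6$, $L_j=L\ge36$ and $\sigma_j=\sigma=(3/L)^m$. Then $D=3$, and there are at most $T_L=e^{48mL}$ steps.

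Start from $(0,1,\dots,1)$. The final values of $x_1$ in the two blocks differ by at least $1/2-3e^{-3}>1/3$. By (6), some interpolated equation with $m+2$ agents has $\sum_k\mathcal E_1(k)\ge1/(3\sigma)$. Deleting agent $0$ and using (15), we get an RAI with $m+1$ agents for which this sum is at least $1/(3\sigma)-2$. In both cases
$$V:=\sum_k\mathcal E_1(k)\ge\tfrac16(L/3)^m\ge1 .$$

Take $L=36/(p-1)$. By the inequalities of Jensen and Hölder,
$$\sum_k\mathcal E_p(k)\ge\sum_k\mathcal E_1(k)^p\ge T_L^{1-p}V^p\ge c^n(p-1)^{-m}.$$

For the last assertion, fix $K$ and choose $\beta$ so that $\phi\ge K\phi_m$ on $(0,\beta]$. The steps with $\mathcal E_1(k)<1/T_L$ contribute at most $1$ to $V$. By (9), the steps with $\mathcal E_1(k)>\beta$ contribute an amount bounded independently of $L$. For large $L$ it follows that
$$\sum_k\phi(\mathcal E_1(k))\ge\frac{KV}{2(1+\ln T_L)^m}\ge c_nK .$$
Since $K$ is arbitrary, these sums are unbounded. ∎

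### 6.5. Proof of Theorem 2

Put $m=n-2$.

**Step 1: proof of (10).** Let $\delta\in\mathcal D_m$ and $x(k_0)\in[0,1]^n$. Combining (6), (5) with $j=m$, and (9), we get $\|\partial_\theta x^\theta(T)\|\le C_n\lambda^m$. Integration over $\theta$ gives (10).

**Step 2: proof of (11).** We may assume that the solution $x$ takes values in $[0,1]^n$. Let $\beta=\sup_{k\ge k_0}1/\ell_k$, which tends to zero as $k_0\to\infty$. If $\beta=0$, the two systems coincide from $k_0$ on, so assume $\beta>0$.

Let $x^\theta(k_0)=x(k_0)$, and let $d^\theta(T)$ be the diameter of $x^\theta(T)$. Consider the loop $\hat G$ in $\mathcal P_m$ built in Section 6.2 for $x^\theta$. By (22) and (23), $\mathcal E_1(k)\le n^2(\hat u_k+\rho_k)$.

Divide the steps of $\hat G$ as in (19). Apply (5) with $j=m$ on $X$ and with $j=m-1$ on $Y$. For the terms $\rho_k$, use $\delta_k\le\lambda^m\beta$. By (6) and Remark 1,
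$$\|\partial_\theta x^\theta(T)\|\le K\big(d(k_0)-d^\theta(T)+\varepsilon(k_0)\big),$$
where $K=C_n\lambda^m$ and
$$\varepsilon(k_0)=\beta\Big(1+\ln\frac1\beta\Big)+\sum_{k\ge k_0}e^{-\ell_k}\xrightarrow[k_0\to\infty]{}0 .$$

The diameter of $x(k)$ decreases to a limit $d_\infty$. With $\zeta(\theta)=\|x^\theta(T)-x(T)\|$, we have $\zeta(0)=0$ and $d^\theta(T)\ge d_\infty-2\zeta(\theta)$. Grönwall's inequality yields
$$\zeta(1)\le Ke^{2K}\big(d(k_0)-d_\infty+\varepsilon(k_0)\big).$$
The right-hand side is independent of $T$ and tends to zero as $k_0\to\infty$. This proves (11).

If the system $\tilde W$ is convergent, (11) shows that $x(k)$ is a Cauchy sequence. If $\tilde W$ establishes consensus, (11) also gives $d_\infty=0$. Closeness is symmetric, so statement 1 implies statements 2 and 3.

**Step 3: necessity.** Let $\delta\notin\mathcal D_m$. We claim that for all $k_0$ and $\nu$ there is $L\ge3$ such that at least $e^{8m\nu L}$ instants $k\ge k_0$ satisfy $\delta_k\ge(3/L)^m$.

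Otherwise, for every $L\ge3$, fewer than $e^{8m\nu L}$ instants $k\ge k_0$ satisfy $3\delta_k^{-1/m}\le L$. Then (4) holds with $\lambda=3(8m\nu+1)$, a contradiction.

Lemma 7 with $L_j=L$ and $\sigma_j=(3/L)^m$ has $D=\nu/2$, and its block fits into these instants. Place such blocks one after another, with $D=b+2$ in block $b=1,2,\dots$. Use identity matrices at all other instants.

The nominal sequence establishes consensus, and the perturbed one is $\delta$-close to it. Start the perturbed system from $(0,1,\dots,1)$. Since $\sum_b3e^{-b-2}<1/2$, we have $x_1,x_2\ge1/2$ at the end of each block. But $x_2\le1/4$ at some moment within each block. This solution does not converge, so statements 2 and 3 both fail. ∎

### 6.6. Proof of Theorem 3

Put $m=n-2$. By the substitution $t=e^{-u}$ and Cauchy condensation, (13) is equivalent to
$$\sum_{j\ge0}2^{jm}\,\omega(e^{-2^j})<\infty.\tag{25}$$

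**Sufficiency.** By (25), $\omega(t)\to0$ as $t\to0$. Dominated convergence then gives
$$\varepsilon(d):=\sum_{j\ge0}2^{jm}\,\omega(de^{1-2^j})\xrightarrow[d\to0]{}0 .$$
Choose $d_*$ so that $\omega(d_*)\le1/2$ and $e^2C^n\varepsilon(d_*)\le1/9$, with $C$ from (8). Consider a solution of (12) with $0<d=d(k_0)\le d_*$. The case $d=0$ is trivial.

The intervals $I(k)$ are nested. Indeed, as long as $d(k)\le d_*$, the right-hand side of (12) is at most
$$\tfrac12\sum_jw_{ij}|x_j-z_i|=\sum_jw_{ij}(x_j-z_i)_+=\sum_jw_{ij}(z_i-x_j)_+ .$$
This does not exceed the distance from $z_i$ to either end of $I(k)$.

Rescale $I(k_0)$ to $[0,1]$, so that $\psi(t)$ becomes $t\omega(dt)$. If $e^{1-2^{j+1}}<t\le e^{1-2^j}$, then $t\le e^2t^{1+2^{-j}}$. Hence, for all $t\in[0,1]$,
$$t\,\omega(dt)\le e^2\sum_{j\ge0}\omega(de^{1-2^j})\,t^{1+2^{-j}}.$$

Take $\pi(T)=\mathbf e_i$, and apply (8) with each $p=1+2^{-j}$. Together with (12), this gives
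$$S\le e^2C^n\varepsilon(d)(1+S),\qquad\text{so}\qquad S\le1/8 .$$
By (3), in the original scale,
$$\|x(T)-\Phi(T,k_0)x(k_0)\|\le d/8\qquad\text{for all }T\ge k_0.$$

If (1) establishes consensus, it follows that $\lim_Td(T)\le d(k_0)/4$. The same argument applies from every later time, so $d(T)\to0$. The nested intervals $I(k)$ shrink to a point.

**Necessity.** Suppose that (25) fails. For block $b=1,2,\dots$, take in Lemma 7
$$L_j=2^j,\qquad\sigma_j=\min\Big\{1,\ \omega\Big(\frac{e^{-6m2^j}}{2b}\Big)\Big\}.$$
For fixed $b$, the argument of $\omega$ is at least $e^{-2^{j+j_0}}$ for some $j_0$. So $D\to\infty$ as $\nu\to\infty$, and we can choose $\nu$ with $D\ge b+2$. The concatenation of the nominal blocks establishes consensus.

Let $d>0$ be arbitrary. Start the perturbed system from $(0,d,\dots,d)$ at the beginning of a block $b_0\ge1/d$. As in Section 6.5, this trajectory does not converge.

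It remains to check (12) for the nominal weights. At a perturbed step of stage $j$ in block $b\ge b_0$, the two averaged opinions differ by $2t$, where
$$t\ge\tfrac d2e^{-3m\Lambda_j}\ge\frac{e^{-6m2^j}}{2b}.$$
The new opinion deviates from their midpoint by at most $\sigma_jt\le t\omega(t)$, which is the right-hand side of (12). All other updates are exact. Hence (12) does not establish local consensus. ∎

## 7. Conclusions and Perspectives

Bounded solutions of averaging inequalities obey an energy bound on every time-varying network, whether or not they converge. The bound is governed by the number of agents, and passing from the equation to the inequality raises its exponent by exactly one. It yields the exact tolerance of consensus to relative errors in the weights and, locally, to disagreement-dependent errors.

These criteria concern the worst case over all networks, and a particular network may tolerate more. They do not decide whether a given sequence establishes consensus. They do determine how accurately any general test must know the weights.

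Communication delays and continuous time are not treated here, and the constants have not been optimized. The best exponential dependence on $n$ in (8) remains to be found.

## References

Altafini, C., 2013. Consensus problems on networks with antagonistic interactions. *IEEE Trans. Autom. Control* 58, 935–946.

Brody, J., Verbin, E., 2010. The coin problem and pseudorandomness for branching programs. *Proc. IEEE Symp. Foundations of Computer Science*, 30–39.

Chacon, R.V., 1977. Potential processes. *Trans. Amer. Math. Soc.* 226, 39–58.

Chazelle, B., 2011. The total $s$-energy of a multiagent system. *SIAM J. Control Optim.* 49, 1680–1706.

Chazelle, B., 2019. A sharp bound on the $s$-energy and its applications to averaging systems. *IEEE Trans. Autom. Control* 64. arXiv:1802.01207.

DeGroot, M.H., 1974. Reaching a consensus. *J. Amer. Statist. Assoc.* 69, 118–121.

French, J.R.P., 1956. A formal theory of social power. *Psychol. Rev.* 63, 181–194.

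Friedkin, N.E., Johnsen, E.C., 1990. Social influence and opinions. *J. Math. Sociol.* 15, 193–206.

Hendrickx, J.M., Tsitsiklis, J.N., 2013. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Autom. Control* 58, 214–218.

Kakutani, S., 1948. On equivalence of infinite product measures. *Ann. of Math.* 49, 214–224.

Kolmogorov, A.N., 1936. Zur Theorie der Markoffschen Ketten. *Math. Ann.* 112, 155–160.

Moreau, L., 2005. Stability of multiagent systems with time-dependent communication links. *IEEE Trans. Autom. Control* 50, 169–182.

O'Cinneide, C.A., 1993. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* 65, 109–120.

Parasnis, R., Franceschetti, M., Touri, B., 2022. Towards a Perron–Frobenius theorem for strongly aperiodic stochastic chains. arXiv:2204.00573.

Proskurnikov, A.V., Calafiore, G.C., Cao, M., 2020. Recurrent averaging inequalities in multi-agent control and social dynamics modeling. *Annu. Rev. Control* 49. arXiv:1910.14465.

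Sonin, I.M., 2008. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. *IMS Collections* 4, 1–15.

Steinberger, J., 2013. The distinguishability of product distributions by read-once branching programs. *Proc. IEEE Conf. Computational Complexity*, 248–254.

Steinke, T., Vadhan, S., Wan, A., 2017. Pseudorandomness and Fourier-growth bounds for width-3 branching programs. *Theory of Computing* 13(12), 1–50.

Thiede, E., Van Koten, B., Weare, J., 2015. Sharp entrywise perturbation bounds for Markov chains. *SIAM J. Matrix Anal. Appl.* 36. arXiv:1410.1431.

Touri, B., Nedić, A., 2012. On approximations and ergodicity classes in random chains. *IEEE Trans. Autom. Control* 57, 2718–2730.

Touri, B., Nedić, A., 2014. Product of random stochastic matrices. *IEEE Trans. Autom. Control* 59, 437–448.

Valiant, L.G., 1984. Short monotone formulae for the majority function. *J. Algorithms* 5, 363–366.
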